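# The exact-arithmetic complexity of minimum-time velocity planning with viscous friction and forbidden speed ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum-time velocity profile on a path with $n$ samples can be computed in linear time under the usual speed and acceleration bounds. We determine the cost of adding viscous friction and $k\le n$ forbidden speed ranges, when the discretized problem is solved exactly by real arithmetic, square roots and comparisons. The worst-case complexity is $\Theta(n\sqrt{k+1})$ for constant traction and braking limits, and $\Theta(n(k+1))$ for limits that vary arbitrarily along the path. The lower bounds are unconditional in this model and hold for randomized algorithms. Without friction, $O(n\log(k+2))$ operations suffice. It follows that the generalized problem of Consolini, Locatelli, Minari and Piazzi, stated to be solvable in linear time, needs $\Omega(n^2)$ such operations even with quadratic constraints.

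*Keywords:* Motion planning; Minimum-time problems; Lower bounds; Algebraic computation trees

## 1. Introduction

A vehicle that follows an assigned path needs a velocity profile, often in real time. Consolini, Locatelli, Minari and Piazzi [1] showed that, after sampling the path at $n$ points, one forward and one backward pass give the minimum-time profile under speed and acceleration bounds. They also stated that linear time suffices for a generalized problem, in which consecutive speeds are linked by arbitrary monotone constraints.

Later work widened the scope of two-pass methods. Consolini et al. [2] treat concave monotone constraints and manipulators. Pham and Pham [3] propagate intervals of attainable squared speeds, and Spasojevic et al. [4] prove convergence of that method for convex problems. Piazza et al. [5] apply forward and backward passes to non-convex acceleration limits. To our knowledge, the only lower bound in this line of work is the time needed to read the data.

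This paper asks how far the linear bound extends. We add to the vehicle problem of [1] a viscous friction term and $k\le n$ forbidden speed ranges. Both features are classical: Shin and McKay [6] observed that viscous friction in a manipulator can itself create inadmissible islands in the phase plane.

Let $\kappa\ge1$ bound the ratio between the widest and the narrowest range of commanded accelerations along the path. We prove that, in exact real arithmetic with square roots, the worst-case complexity of the discretized problem is

$$\Theta\Big(n+n\sqrt{k\,\min\{k,\kappa\}}\Big).$$

For $k=n$, this is $\Theta(n^{3/2})$ with constant limits and $\Theta(n^2)$ with unrestricted ones. The lower bound applies to every algorithm in this model, including randomized algorithms that only decide feasibility. Both added features are needed: the cost is $O(n)$ without forbidden ranges and $O(n\log n)$ without friction.

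The algorithm is reachable-set propagation as in [3], applied to unions of intervals. Its analysis is the new part. The lower bound rests on a theorem that converts Boolean query complexity into arithmetic complexity. Its proof uses ideas from Strassen's degree bound [7] and the derivative method of Baur and Strassen [8]. It also uses the reduction of sign tests to leading terms, due to Grigoriev, Karpinski and Smolensky [9]. The closest earlier lower bounds we know for randomized computation trees are those of Grigoriev and Karpinski [10] for arrangements of very many hyperplanes. Here there are only $O(k)$ thresholds, and the difficulty comes from their algebraic degree.

*Paper organization:* Section 2 defines the problem and the computational model. Section 3 gives the algorithm, and Section 4 states the lower bounds. Section 5 contains two examples, the second being the hard family of instances. Conclusions are in Section 6, and the main proofs are in Section 7.

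*Notation:* Squared speeds are written $w_i=v_i^2$. A *gap* of a compact set $R\subset\mathbb R$ is a bounded component of $\mathbb R\setminus R$. For a Boolean function $f$, $\mathrm R(f)$ is the least worst-case number of queries made by a randomized decision tree that computes $f$ with error at most $1/3$.

## 2. Motivation and problem formulation

Consider the dynamics $\dot v=a-cv$, where $c\ge0$ is the friction coefficient and the command $a$ has position-dependent bounds. Divide the path into $n-1$ steps of length $h$. As in [1], the acceleration on step $i$ is $(v_{i+1}^2-v_i^2)/2h$. Evaluating friction at the end of each step and setting $\mu=2hc$ gives the following problem.

**Problem 1** (*Velocity planning with friction and forbidden ranges*).

$$\min_{\mathbf v\in\mathbb R^n}\ \sum_{i=1}^{n-1}\frac1{v_i+v_{i+1}}$$

such that

$$v_1=v_s,\quad v_n=v_f,\quad 0\le v_i\le\bar v_i,\quad i=1,\dots,n,\tag{1}$$

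$$l_i\le v_{i+1}^2-v_i^2+\mu v_{i+1}\le u_i,\quad i=1,\dots,n-1,\tag{2}$$

$$v_i\notin(p,q)\quad\text{for all }(i,p,q)\in\mathcal F.\tag{3}$$

Here $v_s,v_f,\bar v_i,\mu\ge0$ and $l_i<0<u_i$. The list $\mathcal F$ has $k\le n$ entries, each with $p<q$ and $q>0$. A sample may carry several ranges. The *ratio* of the instance is

$$\kappa=\frac{\max_i(u_i-l_i)}{\min_i(u_i-l_i)}.$$

Problem 2 of [1] is the case of constant limits with $\mu=0$ and $k=0$.

Upper bounds count the steps of a real RAM with operations $+,-,\times,/,\sqrt{\ }$ and comparisons. Lower bounds are proved in the stronger model of *algebraic computation trees* [11].

Each internal node of such a tree computes one value and branches on its sign. The value is a real constant, an input, or the result of one of the five operations on values of earlier nodes. Division by zero and roots of negative numbers return $0$. Leaves carry the answer, and the *cost* is the depth.

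A *randomized algorithm* is a probability distribution on finitely many trees that answers correctly with probability at least $2/3$ on each input. Its cost is the largest depth of its trees.

## 3. The algorithm

Let $Z_i$ be the interval $[0,\bar v_i^2]$ with the intervals $(p|p|,q^2)$, $(i,p,q)\in\mathcal F$, removed. Define

$$\psi(z)=\tfrac14\Big(\sqrt{\mu^2+4\max\{z,0\}}-\mu\Big)^2.$$

On $[0,\infty)$, $\psi$ is the inverse of $w\mapsto w+\mu\sqrt w$. Hence $\psi$ is nondecreasing and $1$-Lipschitz on $\mathbb R$. For nonnegative speeds, (2) is equivalent to

$$\psi(w_i+l_i)\le w_{i+1}\le\psi(w_i+u_i).\tag{4}$$

**Algorithm 1.** Sets are stored as sorted lists of disjoint closed intervals.

1. Set $R_1=\{v_s^2\}\cap Z_1$.
2. For $i=1,\dots,n-1$, set
$$R_{i+1}=Z_{i+1}\cap\bigcup_{[c,d]\text{ in the list }R_i}[\psi(c+l_i),\psi(d+u_i)].$$
3. If $v_f^2\notin R_n$, report infeasibility. Otherwise set $w_n^*=v_f^2$.
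4. For $i=n-1,\dots,1$, set
$$w_i^*=\max\big\{w\in R_i:\ w\le w_{i+1}^*+\mu\sqrt{w_{i+1}^*}-l_i\big\}.$$
5. Return $v_i^*=\sqrt{w_i^*}$ for $i=1,\dots,n$.

**Theorem 1.** *Algorithm 1 decides the feasibility of Problem 1. On a feasible instance it returns the component-wise maximum of the feasible set, which is optimal. It uses $O\big(n+n\sqrt{k\min\{k,\kappa\}}\big)$ operations.*

**Proof.** See Section 7.1.

Without friction, Problem 1 is a system of difference constraints in the $w_i$, with unions of intervals as domains. Such systems are studied on general graphs in [12]. On a path, all the intervals can be moved at once.

**Theorem 2.** *If $\mu=0$, Problem 1 can be solved with $O(n\log(k+2))$ operations, whatever its ratio.*

**Proof.** See Section 7.1.

## 4. The lower bound

The main result shows that, with friction, Algorithm 1 is optimal up to a constant factor.

**Theorem 3.** *Let $n\ge200$, $64\le k\le n$ and $1\le\kappa\le k$. Suppose a randomized algorithm, in the model of Section 2, decides the feasibility of Problem 1 for $n$ samples, at most $k$ forbidden ranges and ratio at most $\kappa$. Then its cost is at least*

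$$\frac{n\sqrt{\kappa k}}{30000}.$$

*This holds already for $v_s=v_f=0$ and, when $\kappa=1$, for constant limits.*

**Proof.** See Section 7.3.

For $\kappa>k$, apply the theorem with $\kappa=k$. For $k<64$, the bound of Theorem 1 is linear, which matches the cost of reading the speed bounds. This gives the formula in Section 1.

Theorem 3 is derived from a general statement: comparisons with independent thresholds of high degree cannot share much work.

**Theorem 4.** *Let $K\subset\mathbb R$ be a field, $D\ge2$ an integer and $\theta\in\mathbb R^N$. Assume that each $\theta_j$ has degree at least $D$ over $K(\theta_i:i\ne j)$. Let $f:\{\pm1\}^N\to\{0,1\}$. Suppose a randomized algorithm with constants in $K$ computes*

$$f\big(\operatorname{sign}(b_1-\theta_1),\dots,\operatorname{sign}(b_N-\theta_N)\big)$$

*for all $b$ in a neighborhood of $\theta$ with $b_j\ne\theta_j$ for every $j$. Then its cost is at least $\mathrm R(f)\log_6D$.*

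**Proof.** See Section 7.2.

We now turn to Problem 5 of [1].

**Problem 2** (*Generalized problem*). Minimize a nonincreasing function of $\mathbf v\in\mathbb R^n$ such that

$$\mathbf v^-\le\mathbf v\le\mathbf v^+,\qquad g_{i+1}(v_i,v_{i+1})\le0,\qquad r_i(v_i,v_{i+1})\le0,\qquad i=1,\dots,n-1.$$

The functions may be vector valued. Each $g_i(x,y)$ is nonincreasing in $x$ and nondecreasing in $y$, and each $r_i$ has the opposite monotonicity. As in [1, Remark 1], we use polynomials that are monotone for nonnegative arguments. Taking positive parts of the arguments extends them monotonically to $\mathbb R^2$.

**Corollary 1.** *In the model of Section 2, deciding the feasibility of Problem 2 has randomized cost $\Omega(n^2)$. This holds even if consecutive variables are linked by at most three quadratic inequalities.*

**Proof.** The two inequalities in (2) have the required monotonicity. For each range $(i,p,q)$, insert into the chain a copy $y$ of the variable $x=v_i$, with constraints

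$$x^2-y^2\le0,\qquad y^2-x^2\le0,\qquad y^2-x^2-\tfrac12(y-p)(y-q)\le0.$$

For $x,y\ge0$, these say that $x=y\notin(p,q)$. They have the required monotonicity when $p+q\ge0$, which holds in the instances used for Theorem 3 (Example 2 below). The transformation takes $O(n)$ operations and yields at most $2n$ variables. Now take $k=\kappa=n$. ∎

## 5. Examples

**Example 1.** Corollary 1 conflicts with Theorems 2 and 3 of [1], which assert that a forward, a backward and a join pass solve Problem 2. Those theorems need an additional hypothesis.

Take $n=2$, bounds $0\le v_1,v_2\le1$, and constraints $v_2\le v_1/2$ and $v_1\le v_2/2$. The two passes give $(1,\frac12)$ and $(\frac12,1)$. Their minimum $(\frac12,\frac12)$ is infeasible.

In the notation of [1], the last step in the proof of Proposition 2(b) needs a condition such as $\gamma_i(\rho_{i-1}(y))\ge y$. This holds for the acceleration constraints of the vehicle problem in [1], so the result for that problem is unaffected. The algorithm in [2] adds local fixed-point computations and assumes concavity. By Corollary 1, no modification can achieve linear time on the whole class.

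**Example 2** (*The hard instances*). Let $n,k,\kappa$ be as in Theorem 3. We build $r$ lanes in the phase plane, each crossing $g$ gates of length $\tau$, where

$$r=\Big\lfloor\frac{\sqrt{\kappa k}}8\Big\rfloor,\qquad g=\Big\lceil\frac r\kappa\Big\rceil,\qquad\tau=\Big\lfloor\frac n{50g}\Big\rfloor.$$

We have $r\ge1$. Also $g\le\sqrt n/8+1\le n/50$, so $\tau\ge1$. Finally, $gr\le r^2/\kappa+r\le k/64+k/8$. Therefore

$$4gr\le k,\qquad \frac{\sqrt{\kappa k}}{16}\le r\le\kappa g,\qquad \frac n{100}\le g\tau\le\frac{n-1}{49}.\tag{5}$$

*The vehicle.* Set

$$V=\sqrt{\kappa(n-1)},\qquad \bar v_i=V,\qquad \mu=\frac1{2V},\qquad v_s=v_f=0.$$

Gate $m$ has its entry at sample $i_m=1+22g\tau+5(m-1)\tau$ and its exit at sample $i_m+\tau$, for $m=1,\dots,g$. Call the steps between samples $i_1$ and $i_g+\tau$ *inner*. Put $u_i=-l_i=1$ on inner steps and $u_i=-l_i=\kappa$ on the others. By (5), there are at least $22g\tau$ steps on each side of the inner ones.

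*The lanes.* Lane $j$ is the interval of squared speeds $[W_j,W_j+2\tau]$, where $W_j=9j\tau$ and $j=1,\dots,r$. All lanes lie in $[0,11\kappa g\tau]\subset[0,V^2]$.

*The gates.* Choose positive parameters with

$$a_{jm}^2\in(W_j,W_j+\tau/2),\qquad b_{jm}^2\in(W_j,W_j+2\tau).$$

The squared speeds allowed at gate $m$ are

$$\bigcup_{j=1}^r[b_{jm}^2,\,W_j+2\tau]\ \text{ at the entry},\qquad\bigcup_{j=1}^r[W_j,\,a_{jm}^2]\ \text{ at the exit}.$$

Each of these sets is cut out by $r+1$ forbidden ranges, the lowest starting at $-1$ and the highest ending at $2V$. The total number of ranges is $2g(r+1)\le k$.

To pass gate $m$ in lane $j$, the vehicle must brake from $b_{jm}$ to $a_{jm}$ within $\tau$ steps. Define

$$Q(y)=y^2+\mu y+1,\qquad\rho=\sqrt Q,\qquad\varphi=\underbrace{\rho\circ\dots\circ\rho}_{\tau\text{ times}}.\tag{6}$$

Then $\varphi(a_{jm})$ is the largest entry speed from which this braking is possible.

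For $\kappa=1$, dividing all speeds by $V$ shows that these instances discretize one fixed system: $|\dot v+v/2|\le1$ and $0\le v\le1$, on a path of length $1/2$. Only the grid and the forbidden ranges change with $n$ and $k$.

## 6. Conclusions

Monotone constraints on a chain do not by themselves give a linear-time algorithm. With viscous friction and forbidden ranges, propagating each interval of reachable speeds separately is optimal in the worst case. Its cost can reach order $n^{3/2}$ with constant limits and $n^2$ with varying limits.

The lower bounds concern exact decisions for the discretized problem, using the operations of Section 2. They do not bound bit complexity. Nor do they exclude faster algorithms that tolerate small constraint violations.

## 7. Proofs

### 7.1. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By (4), $R_i$ is the set of squared speeds at sample $i$ that can be reached while satisfying all constraints up to that sample. So the feasibility test is correct.

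Suppose $w_{i+1}^*\in R_{i+1}$. It has an admissible predecessor $w\in R_i$, so $w_i^*$ exists and $w_i^*\ge w$. The left inequality of (2) holds by the definition of $w_i^*$. The right inequality holds because it holds for $w$. Hence $\mathbf v^*$ is feasible.

Any feasible profile satisfies $w_i\in R_i$ and $w_i\le w_{i+1}+\mu\sqrt{w_{i+1}}-l_i$. Backward induction gives $w_i\le w_i^*$ for all $i$. The objective is nonincreasing, so $\mathbf v^*$ is optimal.

For the running time, let $N_i$ be the number of gaps of $R_i$. Including the sorting of the ranges, the algorithm uses $O(n+k\log(k+2)+\sum_iN_i)$ operations. Put $\Delta=\min_i(u_i-l_i)$. The gaps change in three ways.

- Propagation either closes a gap $(d,c)$ or replaces it by $(\psi(d+u_i),\psi(c+l_i))$. Since $\psi$ is nondecreasing and $1$-Lipschitz, the new gap is shorter by at least $\Delta$. No other gaps appear.
- Intersection with $[0,\bar v_i^2]$ can only delete gaps.
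- Removing a forbidden range creates at most one gap. Each old gap is either absorbed or unchanged.

In particular $N_i\le k$, which gives the bound $O(n+nk)$.

Now let $k\ge1$ and fix an integer $M\ge1$. Call a gap *long* if its length exceeds $M\Delta$, and *short* otherwise. The Lipschitz property gives $\operatorname{diam}R_i\le n\kappa\Delta$. So $R_i$ has at most $n\kappa/M$ long gaps.

Give a gap of length $x$ the weight $\min\{\lceil x/\Delta\rceil,M\}$. The total weight starts at zero, and each forbidden range raises it by at most $M$. Each propagation lowers it by at least the number of short gaps. Hence

$$\sum_{i<n}N_i\le\frac{n^2\kappa}M+kM.$$

For $M=\lceil n\sqrt{\kappa/k}\,\rceil$, the right side is at most $2n\sqrt{\kappa k}+k$. Since $k\le n$, the sorting cost is $O(n\sqrt k)$, and the theorem follows. ∎

**Proof of Theorem 2.** Here $R_{i+1}=Z_{i+1}\cap(R_i+[l_i,u_i])$. Represent $R_i$ by closed intervals that may overlap, listed so that both their left and their right endpoints are nondecreasing. Keep the list in a balanced search tree, with one common offset for left endpoints and another for right endpoints. Adding $[l_i,u_i]$ changes only the offsets.

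Intersection with $Z_{i+1}$ is a sequence of removals of open intervals $(p,q)$, two of which are half-lines. The listed intervals that meet $(p,q)$ are consecutive. If there are any, let $c$ be their least left endpoint and $d$ their greatest right endpoint. Replace them by whichever of $[c,p]$ and $[q,d]$ are nonempty. This represents the correct set and preserves both orders.

Only a forbidden range can lengthen the list, and by at most one. So the list has at most $k+1$ entries. There are $O(n+k)$ insertions, hence $O(n+k)$ deletions, each costing $O(\log(k+2))$.

For the backward pass, undo the updates in reverse order. To find $\max\{w\in R_i:w\le x\}$, locate the last interval $[c,d]$ with $c\le x$ and return $\min\{d,x\}$. ∎

### 7.2. Proof of Theorem 4

We use three standard facts.

- **Hahn series** [13]. Order $\mathbb Q^N$ lexicographically. The formal series $\sum_ec_et^e$ with real coefficients and well-ordered support in $\mathbb Q^N$ form a real closed field $H$. The sign of a series is that of its leading coefficient.
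- **Transfer** [14]. A first-order sentence about ordered fields, with real parameters, holds in $\mathbb R$ if and only if it holds in $H$.
- **Bézout's inequality** [15]. Over an algebraically closed field, the number of nonsingular zeros of a square polynomial system is at most the product of the degrees.

For $x\in H\setminus\{0\}$, let $\operatorname{ord}x$ be the least exponent in its support, with coordinates $\operatorname{ord}_jx$. Let $t_j$ be the monomial whose exponent is the $j$th unit vector. It is a positive infinitesimal. We write $o(1)$ for an infinitesimal or zero element of $H$.

For $s\in\{\pm1\}^N$, define $b^s\in H^N$ by $b_j^s=\theta_j+s_jt_j$. A computation tree can be run in $H$. The correctness hypothesis of Theorem 4 involves finitely many trees, so it is a first-order sentence. By transfer, the algorithm outputs $f(s)$ on input $b^s$ with probability at least $2/3$.

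Fix one tree, of depth at most $T$. Let $x_1^s,x_2^s,\dots$ be the values it computes on input $b^s$. Define

$$J_\ell(s)=\{j:\ \operatorname{ord}_jx_\nu^s\ne0\text{ for some }\nu\le\ell\text{ with }x_\nu^s\ne0\}.$$

Let $J(s)$ be this set at the end of the run.

**Proposition 1.** *There is a Boolean decision tree that, on each input $s$, queries exactly the coordinates in $J(s)$ and returns the output of the computation tree on $b^s$.*

**Proof.** Suppose $s'$ agrees with $s$ on $J_{\ell-1}(s)$, and let $I=\{j:s_j\ne s_j'\}$. Let $H_I$ be the subfield of series all of whose exponents have integer $j$th coordinate for every $j\in I$. The substitution

$$t^e\mapsto(-1)^{\sum_{j\in I}e_j}\,t^e$$

defines an automorphism $\sigma$ of $H_I$. It preserves $\operatorname{ord}$ and sends $b^s$ to $b^{s'}$.

We show by induction on $\nu\le\ell$ that the two runs have the same $\nu$th node and that, unless this node is a leaf,

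$$x_\nu^s\in H_I,\qquad x_\nu^{s'}=\sigma(x_\nu^s).\tag{7}$$

Every earlier nonzero value has $\operatorname{ord}_j=0$ for all $j\in I$, so $\sigma$ fixes its leading term. Thus all earlier signs agree, and the runs reach the same node. Property (7) is then immediate for constants, inputs, field operations and roots of nonpositive values.

A positive radicand is an earlier value. It therefore has the form $ct^e(1+\eta)$, with $c>0$, $e_j=0$ for $j\in I$, and $\eta=o(1)$ in $H_I$. Its root is

$$\sqrt c\;t^{e/2}\sum_{i\ge0}\binom{1/2}{i}\eta^i\in H_I.$$

The map $\sigma$ fixes the leading term of this root. So it sends the root to the positive root of the radicand in the other run. This proves (7).

Consequently, the coordinates of $s$ in $J_{\ell-1}(s)$ determine the $\ell$th node and, if that node is internal, the set $J_\ell(s)$. The decision tree follows the run and queries each index when it first enters this set. ∎

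**Proposition 2.** *For every $s$, $D^{|J(s)|}\le6^T$.*

**Proof.** Drop $s$ from the notation. Let $x_1,\dots,x_L$, with $L\le T$, be the computed values, and put $d_j=b_j-\theta_j=s_jt_j$. We construct a field $F\subset H$ such that

$$D^{|J|}\le[F(b):F]\le6^L.$$

*Step 1: the field.* The termwise map $t^e\mapsto e_jt^e$ is a derivation of $H$. Dividing it by $d_j$ gives a derivation $\partial_j$ that vanishes on $\mathbb R$ and satisfies

$$\partial_jb_i=\delta_{ij},\qquad d_j\,\frac{\partial_jx}x=\operatorname{ord}_jx+o(1)\quad(x\ne0).\tag{8}$$

Choose integers $\lambda_\ell$, equal to zero when $x_\ell=0$, such that $\sum_\ell\lambda_\ell\operatorname{ord}_jx_\ell\ne0$ for all $j\in J$. By the definition of $J$, this only requires avoiding finitely many hyperplanes. Here and below, terms with $\lambda_\ell=0$ are read as zero. Put

$$G_j=\sum_\ell\lambda_\ell\,\frac{\partial_jx_\ell}{x_\ell},\qquad j\in J.$$

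By (8), $\operatorname{ord}G_j=-\operatorname{ord}t_j$. Set $z_j=1/G_j$ for $j\in J$ and $z_j=d_j$ for $j\notin J$. Then $\operatorname{ord}z_j=\operatorname{ord}t_j$ for every $j$. Define

$$K'=K(\theta_j:j\notin J),\qquad F=K'(z_1,\dots,z_N).$$

The field $F$ contains $G_j$ for $j\in J$ and $b_j$ for $j\notin J$.

*Step 2: the lower bound.* Let $\alpha$ range over $\{0,\dots,D-1\}^J$. Adjoin the $\theta_j$, $j\in J$, to $K'$ one at a time. Each has degree at least $D$ over the preceding field, so the monomials $\theta^\alpha$ are linearly independent over $K'$.

Suppose $\sum_\alpha C_\alpha(z)\,b^\alpha=0$, where the $C_\alpha$ are polynomials over $K'$, not all zero. Let $e$ be the least exponent occurring in any of them, and let $C_{\alpha,e}$ be the corresponding coefficients. Divide the relation by $z^e$. All other monomials in $z$ become infinitesimal, and $b^\alpha=\theta^\alpha+o(1)$. Hence $\sum_\alpha C_{\alpha,e}\,\theta^\alpha=0$, a contradiction. So the $D^{|J|}$ monomials $b^\alpha$ are linearly independent over $F$.

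*Step 3: a polynomial system.* Associate with node $\ell$ a polynomial $E_\ell(B,X)$ over $K$. If $x_\ell=0$, take $E_\ell=X_\ell$. Otherwise take, according to the operation at the node, one of

$$X_\ell-c,\quad X_\ell-B_j,\quad X_\ell-(X_p\pm X_q),\quad X_\ell-X_pX_q,\quad X_\ell X_q-X_p,\quad X_\ell^2-X_p,$$

where $p,q<\ell$. Then $E(b,x)=0$. The Jacobian $E_X$ at $(b,x)$ is triangular with nonzero diagonal. Define $y\in H^L$ by

$$(y^\top E_X)_\ell=-\lambda_\ell/x_\ell,\qquad \ell=1,\dots,L.$$

Applying $\partial_j$ to $E(b,x)=0$ gives $E_{B_j}+E_X\,\partial_jx=0$. Therefore $y^\top E_{B_j}=G_j$ for $j\in J$.

Substitute $B_j=b_j$ for $j\notin J$. Then $(b_J,x,y)$ solves the following square system over $F$, in the unknowns $(B_J,X,Y)$:

- (a) $E_\ell=0$ for $\ell=1,\dots,L$;
- (b) $X_\ell\,(Y^\top E_X)_\ell+\lambda_\ell=0$ if $\lambda_\ell\ne0$, and $(Y^\top E_X)_\ell=0$ otherwise;
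- (c) $Y^\top E_{B_j}=G_j$ for $j\in J$.

The equations in (a) have degree at most $2$, and those in (b) have degree at most $3$. Those in (c) are linear, because $E_{B_j}$ is a constant vector.

*Step 4: the upper bound.* We check that this solution is nonsingular. The Jacobian of (a) and (b) with respect to $(X,Y)$ is block triangular. Its diagonal blocks are $E_X$ and a row rescaling of $E_X^\top$ by nonzero factors, so it is invertible. Hence the full Jacobian of (a) and (b) has a kernel of dimension $|J|$.

For $i\in J$, the derivation $\partial_i$ annihilates the coefficients of (a) and (b). So the vectors $\partial_i(b_J,x,y)$ lie in this kernel. Their $B_J$ components are the unit vectors, so they form a basis of it.

On this basis, the linear forms in (c) have the matrix $(\partial_iG_j)_{i,j\in J}$. By (8),

$$d_i\,\frac{\partial_iG_j}{G_j}=-\delta_{ij}+o(1).$$

Thus that matrix is invertible, and the solution is nonsingular.

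By Bézout's inequality, the system has at most $6^L$ nonsingular zeros in an algebraic closure of $H$. Automorphisms over $F$ permute these zeros. In characteristic zero, a point with at most $6^L$ conjugates over $F$ generates an extension of degree at most $6^L$. Hence $[F(b):F]\le6^L$. ∎

To finish the proof of Theorem 4, let $T$ be the cost of the algorithm. Replace each of its trees by the decision tree of Proposition 1. The result computes $f$ with error at most $1/3$. By Proposition 2, it makes at most $T/\log_6D$ queries. ∎

### 7.3. Proof of Theorem 3

We apply Theorem 4 to Example 2. Three propositions identify the Boolean function, the degree of the thresholds and the query complexity.

**Proposition 3.** *An instance of Example 2 is feasible if and only if there is a lane $j$ with $b_{jm}\le\varphi(a_{jm})$ for all $m$. Moreover, $\varphi(a_{jm})^2\in(W_j,W_j+2\tau)$ for all $j$ and $m$.*

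**Proof.** Speeds in $[0,V]$ satisfy $0\le\mu v\le1/2$. For such speeds, (2) gives two facts.

- (A) A feasible inner step has $|w_{i+1}-w_i|\le3/2$ and $v_i\le\rho(v_{i+1})$.
- (B) Any step with $|w_{i+1}-w_i|\le u_i/2$ satisfies (2).

Applying $\rho$ to a speed in $[0,V]$ raises its square by an amount in $[1,3/2]$. By induction, the first $\tau$ iterates of $a_{jm}$ have squares in $(W_j,W_j+2\tau)$. This proves the last assertion.

Consider a feasible profile. It lies in a lane at every entry and exit, and consecutive such samples are at most $4\tau$ steps apart. By (A), $w$ changes by at most $6\tau$ between them. Distinct lanes are at distance at least $7\tau$, so the profile uses the same lane $j$ at all these samples. Since $\rho$ is increasing on $[0,\infty)$, (A) also gives

$$b_{jm}\le v_{i_m}\le\varphi(v_{i_m+\tau})\le\varphi(a_{jm}).$$

Conversely, suppose lane $j$ satisfies these inequalities. Within gate $m$, set $v_{i_m+\tau}=a_{jm}$ and $v_i=\rho(v_{i+1})$. These steps satisfy (2) with equality on the left, and the entry and exit speeds are allowed.

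Elsewhere, interpolate $w$ linearly, with $w_1=w_n=0$. Between gates, $w$ changes by at most $2\tau$ in $4\tau$ steps. At each end of the path, it changes by at most $11\kappa g\tau$ in at least $22g\tau$ steps. All these steps are feasible by (B). ∎

**Proposition 4.** *Let $0<\mu<2$, and let $\varphi$ be given by (6). Let $E\subset\mathbb R$ be a field containing $\mu$, and let $a>0$ be transcendental over $E$. Then $\varphi(a)$ has degree $2^\tau$ over $E(a)$.*

**Proof.** The polynomial $Q$ is positive on $\mathbb R$ and has two simple nonreal roots. Consider the rings

$$A_m=\mathbb C[Y_0,\dots,Y_m]\big/\big(Y_{i+1}^2-Q(Y_i):0\le i<m\big).$$

Each $A_m$ is free over $\mathbb C[Y_0]$, with the $2^m$ squarefree monomials in $Y_1,\dots,Y_m$ as a basis. In particular, it has Krull dimension one.

We show by induction that $A_m$ is a domain. This is clear for $m=0$. Assume it for $m$. Choose a root $\omega_m$ of $Q$, and then $\omega_{m-1},\dots,\omega_0$ with $Q(\omega_i)=\omega_{i+1}^2$. If some $\omega_i$ were real, all later ones would be real. So none is real, and $Q'(\omega_i)\ne0$ for all $i$.

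The inverse function theorem now expresses $Y_0,\dots,Y_{m-1}$ as holomorphic functions of $Y_m$ near $\omega_m$. This maps $A_m$ to the ring of holomorphic germs at $\omega_m$. The kernel is prime. It is not maximal, since the image contains a nonconstant germ. As $A_m$ is a one-dimensional domain, the kernel is zero.

The germ $Q(Y_m)$ has a simple zero, so $Q(Y_m)$ is not a square in the fraction field of $A_m$. Therefore $A_{m+1}$ is a domain, which completes the induction.

The ring defined like $A_\tau$, but with coefficients in $E$, embeds in $A_\tau$ and so is a domain. Inverting the nonzero polynomials in $Y_0$ turns it into a field of degree $2^\tau$ over $E(Y_0)$. Put $y_0=a$ and $y_{i+1}=\rho(y_i)$. The map $Y_i\mapsto y_i$ identifies this field with $E(a,y_1,\dots,y_\tau)$.

Its $2^\tau$ embeddings into $\mathbb C$ over $E(a)$ correspond to the sign choices in

$$y_0'=a,\qquad y_{i+1}'=\pm\sqrt{Q(y_i')}.$$

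Since $\mu>0$, we have $Q(y)<Q(|y|)$ for $y<0$, and $Q$ is increasing on $[0,\infty)$. Hence every choice that contains a minus sign gives $y_\tau'<y_\tau$. Only the identity embedding fixes $y_\tau=\varphi(a)$, so this element generates the whole extension. ∎

The next bound is standard. We include a proof to fix the constant.

**Proposition 5.** *For $s\in\{\pm1\}^{r\times g}$, let $f(s)=1$ if and only if some row has all entries equal to $-1$. Then $\mathrm R(f)\ge rg/6$.*

**Proof.** Draw $s$ with exactly one $+1$ in each row, at independent uniform positions. Obtain $s'$ by changing the $+1$ of a uniformly chosen row to $-1$. Then $f(s)=0$ and $f(s')=1$.

Some deterministic tree of depth at most $\mathrm R(f)$, with no repeated queries, therefore distinguishes $s$ from $s'$ with probability at least $1/3$. To do so, it must find the $+1$ of the chosen row when run on $s$.

Fix a row and condition on all the other rows. While the answers in this row are $-1$, the tree queries its entries along a fixed list, of some length $m\le g$. It finds the $+1$ with probability $m/g$. Its expected number of queries in the row is at least $\sum_{i=0}^{m-1}(1-i/g)\ge m/2$.

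So the probability of finding the $+1$ in a row is at most $2/g$ times the expected number of queries in that row. Averaging over rows gives $1/3\le2\,\mathrm R(f)/(rg)$. ∎

**Proof of Theorem 3.** Take a randomized algorithm of cost $T$. Let $K_0$ be the field generated by the constants of its trees and by all data of Example 2 other than the $a_{jm}$ and $b_{jm}$. This field is countable. So the $a_{jm}$ can be chosen, within their prescribed intervals, algebraically independent over $K_0$. Put

$$K=K_0(a_{jm}:\text{all }j,m),\qquad\theta_{jm}=\varphi(a_{jm}).$$

Fix a pair $(j,m)$. Let $E$ be generated over $K_0$ by the $a_{j'm'}$ and $\theta_{j'm'}$ with $(j',m')\ne(j,m)$. Each $\theta_{j'm'}$ is algebraic over $K_0(a_{j'm'})$, so $a_{jm}$ is transcendental over $E$. By Proposition 4, $\theta_{jm}$ has degree $2^\tau$ over $E(a_{jm})$. This last field is $K$ with all the other thresholds adjoined.

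Now treat all data except $b=(b_{jm})$ as constants, which lie in $K$. By Proposition 3, every $b$ near $\theta$ defines an instance of Example 2. If no coordinate of $b-\theta$ vanishes, that instance is feasible exactly when $f(\operatorname{sign}(b-\theta))=1$, with $f$ as in Proposition 5.

Theorem 4 applies with $D=2^\tau$. Using Proposition 5, $\log_26<3$ and (5), we obtain

$$T\ \ge\ \frac{rg}6\cdot\frac\tau3\ \ge\ \frac1{18}\cdot\frac{\sqrt{\kappa k}}{16}\cdot\frac n{100}\ >\ \frac{n\sqrt{\kappa k}}{30000}.\qquad∎$$
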